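\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsthm,amsmath,amssymb,framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Var}{Var}

\title{An FPRAS for Majorana-Positive Fermions\\ via Pair-Constrained Determinantal Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
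The normalizing constant of a determinantal point process constrained by spanning trees can now be approximated by means of log-concavity.
We study constrained sums of principal minors of \emph{skew-symmetric} matrices, for which log-concavity fails.
Such sums express the partition functions of Majorana-positive fermion Hamiltonians.
We give an FPRAS for these partition functions whenever the interactions factorize, in time polynomial in the inverse temperature and the coupling strengths.
This covers the half-filled spinless $t$--$V$ model on every bipartite graph, and yields ground energies and few-body thermal expectations in randomized polynomial time.
Without factorization the problem is NP-hard.
\end{abstract}

\section{Introduction}

A \emph{determinantal point process (DPP)} with kernel $\mathbf{K}$ gives each set $S\subseteq[m]$ a probability proportional to the principal minor $\det(\mathbf{K}_S)$.
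DPPs were introduced by Macchi~\cite{macchi} to describe free fermions, and they are widely used in machine learning~\cite{kt}.
Their normalizing constant is a single determinant.

This simplicity is lost when $S$ must belong to a family $\mathcal{C}$, so that the normalizing constant becomes $\sum_{S\in\mathcal{C}}\det(\mathbf{K}_S)$.
Celis et al.~\cite{celis} for partition constraints, and Matsuoka and Ohsaka~\cite{mo} for spanning trees and forests, proved that this sum is \#P-hard and no easier to approximate than the mixed discriminant.
Approximability was settled in 2026.
Fully polynomial-time randomized approximation schemes (FPRASs) for counting common bases of two matroids were given by OpenAI~\cite{oaibases} and by Chen and Liu~\cite{cl}.
The latter work treats pairs of weight functions with log-concave generating polynomials.
In particular, it covers mixed discriminants and all matroid-constrained DPPs with positive semi-definite kernels~\cite[Corollary~C.13]{cl}.

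Constrained sums of minors also matter in the setting from which DPPs came, because they express partition functions of \emph{interacting} fermions.
A model is called \emph{sign-problem-free} if the terms of such an expansion are nonnegative.
This property permits Monte Carlo simulation but does not bound its running time.
Li, Jiang, and Yao~\cite{ljy16} identified two basic symmetry classes that guarantee it, the \emph{Kramers class} and the \emph{Majorana class}.
Efficient classical algorithms have recently been found by Rayudu, Takahashi, Parekh, and Zhao~\cite{rtpz} for Hubbard models with Kramers symmetry, and by Yang et al.~\cite{yang} for ground energies under conjugate-pair orbital interactions.
Weakly interacting systems can also be simulated~\cite{hzl}.
The standard example in the Majorana class is the spinless $t$--$V$ model.
Its sign problem was removed by Huffman and Chandrasekharan~\cite{hc} and by Li, Jiang, and Yao~\cite{ljy15}, and Wei et al.~\cite{wei} traced this to a general condition called \emph{Majorana reflection positivity}.
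To our knowledge, no polynomial-time algorithm has been given for this model on general bipartite graphs at strong coupling and low temperature.

In this paper, we consider the sums that arise from such models.
The kernel is skew-symmetric, so that $|\det(\mathbf{K}_S)|=|\Pf(\mathbf{K}_S)|^2$, and the constraint is that $S$ be a union of prescribed \emph{pairs}.
Log-concavity is not available here.
For example, the principal minors of a $3\times3$ skew-symmetric matrix can have the generating polynomial $1+x_1x_2+x_2x_3+x_1x_3$, which is not log-concave even after complementing coordinates.

\subsection{Our Contributions}

\paragraph{An FPRAS for Majorana-Positive Hamiltonians.}
A system of $n$ fermionic modes is described by $2n$ \emph{Majorana operators} $\xi_1,\ldots,\xi_n,\eta_1,\ldots,\eta_n$.
These are pairwise anticommuting Hermitian operators on $\bbC^{2^n}$ that square to the identity, and they are unique up to unitary equivalence.
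For $u\in\bbC^n$, write $\xi(u)=\sum_ju_j\xi_j$ and $\eta(u)=\sum_ju_j\eta_j$.
A bar denotes entrywise complex conjugation.

\begin{definition}\label{def:ham}
A \emph{factorized Majorana-positive Hamiltonian} is a Hermitian operator given in the form
\begin{align*}
H=\rmi\sum_{j<k}A_{jk}(\xi_j\xi_k-\eta_j\eta_k)-\sum_aJ_aQ_a ,
\end{align*}
where $A_{jk}\in\bbQ$, $J_a\in\bbQ_{\ge0}$, and each $Q_a$ is either
\begin{align*}
\rmi\,\xi(u)\,\eta(\bar u)\qquad\text{or}\qquad\xi(u)\,\xi(v)\,\eta(\bar u)\,\eta(\bar v)
\end{align*}
for vectors $u,v\in\bbQ[\rmi]^n$ that depend on $a$ and have $\ell_1$-norm at most $1$.
Its \emph{strength} is $s(H)=2\sum_{j<k}|A_{jk}|+\sum_aJ_a$.
\end{definition}

The norm bound is only a normalization, and no locality or conservation of particle number is assumed.
We call $\hat\ZZ$ a \emph{$\rho$-approximation} to $\ZZ$ if $\ZZ/\rho\le\hat\ZZ\le\rho\ZZ$.
Our main result is the following.

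\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given a factorized Majorana-positive Hamiltonian $H$, a rational $\beta>0$, and $\epsilon\in(0,1)$, outputs an $\rme^{\epsilon}$-approximation to $\tr\rme^{-\beta H}$ with probability at least $\frac34$.
Its running time is polynomial in the input size, $\beta s(H)$, and $\epsilon^{-1}$.
\end{theorem}

\begin{corollary}\label{cor:obs}
For such $H$, each of the following can be estimated within additive error $\epsilon$ with probability at least $\frac34$:
\begin{itemize}
\item the smallest eigenvalue of $H$, in time polynomial in the input size, $s(H)$, and $\epsilon^{-1}$;
\item the expectation $\tr(X\rme^{-\beta H})/\tr\rme^{-\beta H}$ of any product $X$ of $k$ Majorana operators, in time polynomial in the input size, $\beta s(H)$, $2^k$, and $\epsilon^{-1}$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:tv}
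Let $G=([n],E)$ be a bipartite graph whose two sides are marked by signs $\pi_j\in\{1,-1\}$.
Let $c_j$ be the fermionic annihilation operator at vertex $j$, and let $n_j=c_j^\dagger c_j$.
Then Theorem~\ref{thm:main} and Corollary~\ref{cor:obs} apply to
\begin{align*}
H=-\sum_{\{j,k\}\in E}t_{jk}(c_j^\dagger c_k+c_k^\dagger c_j)+\sum_{j<k}V_{jk}\bigl(n_j-\tfrac12\bigr)\bigl(n_k-\tfrac12\bigr)-\sum_jh_j\pi_j\bigl(n_j-\tfrac12\bigr)
\end{align*}
for all rational $t_{jk},V_{jk},h_j$ such that $\pi_j\pi_kV_{jk}\le0$ and $h_j\ge0$.
\end{corollary}

Taking $h_j=0$ and letting $V_{jk}\ge0$ be supported on $E$ gives the half-filled $t$--$V$ model.
The three statements are proved in Sections~\ref{sec:main}, \ref{sec:obs}, and~\ref{sec:tv}.

\paragraph{Normalizing Constants for Products of Pfaffian Weights.}
Theorem~\ref{thm:main} rests on a result about constrained sums of minors.
For $X\subseteq[m]$ and $t\in[m]$, let $s_t(X)=(-1)^{|\{j\in X\,:\,j<t\}|}$, and abbreviate $X\sd\{t\}$ to $X\sd t$.

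\begin{definition}
A function $f\colon2^{[m]}\to\mathbb{R}_{\ge0}$ is a \emph{Pfaffian weight} if $f=|\psi|^2$ for some $\psi\colon2^{[m]}\to\bbC$ such that
\begin{align}\label{eq:wick}
\sum_{t\in X\sd Y}s_t(X)\,s_t(Y)\,\psi(X\sd t)\,\psi(Y\sd t)=0\qquad\text{for all }X,Y\subseteq[m].
\end{align}
\end{definition}

Equation~\eqref{eq:wick} is the classical quadratic identity for $\psi(S)=\Pf(\mathbf{K}_S)$, where $\mathbf{K}$ is any complex skew-symmetric matrix and Pfaffians of odd order are zero~\cite{knuth}.
It also holds for the maximal minors of a rectangular matrix, where it is the Grassmann--Pl\"ucker identity.
Thus the indicator of spanning trees is a Pfaffian weight, and a mixed discriminant is a sum $\sum_Sf(S)g(S)$ for two Pfaffian weights.
For Pfaffian weights $f$ and $g$, define
\begin{align*}
\ZZ(z)=\sum_Sf(S)\,g(S)\,z^{|S|}\qquad\text{and}\qquad\ZZ_2(z)=\sum_{S,T:\,|S\sd T|=2}f(S)\,g(T)\,z^{|T|},
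\end{align*}
and let $\mu_z(S)=f(S)g(S)z^{|S|}/\ZZ(z)$.

\begin{theorem}\label{thm:pf}
Let $f$ and $g$ be Pfaffian weights on $[m]$ with $f(\emptyset)g(\emptyset)>0$.
Suppose that they are given by evaluation oracles whose values are rational, with numerators and denominators at most $2^L$.
Let $R\ge1$ be a given number such that $\ZZ_2(z)\le R\,\ZZ(z)$ for all $z\in(0,1]$.
Then, in time polynomial in $m$, $L$, $R$, and $\epsilon^{-1}$, one can sample from $\mu_1$ within total variation distance $\epsilon$, and compute an $\rme^{\epsilon}$-approximation to $\ZZ(1)$ with probability at least $\frac34$.
\end{theorem}

The proof is given in Section~\ref{sec:pf}.
Theorem~\ref{thm:pf} is modeled on the algorithm of Jerrum and Sinclair~\cite{js} for graphs with a polynomial ratio of near-perfect to perfect matchings.
Their analysis exchanges edges between two matchings by a weight-preserving injection.
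We replace this injection by a polynomial identity derived from \eqref{eq:wick}.
The identity involves cancellations, and the key step is a norm inequality for products of multi-affine polynomials that tolerates them (Claim~\ref{claim:norm}).
The passage from Theorem~\ref{thm:pf} to Theorem~\ref{thm:main} follows the strategy of Bravyi and Gosset~\cite{bg}, who discretized a quantum ferromagnet into a matching problem and then bounded its near-perfect ratio.

\begin{remark}
We do not know whether the dependence on $R$ can be removed from Theorem~\ref{thm:pf}.
Removing it would generalize both the FPRAS for mixed discriminants~\cite{cl} and that for perfect matchings in general graphs~\cite{oaipm}.
Theorem~\ref{thm:main} carries no such hypothesis, because we prove the required bound for its instances.
\end{remark}

\paragraph{NP-hardness without Factorization.}
A quartic term in Definition~\ref{def:ham} is a quadratic form in $\xi$ times the conjugate form in $\eta$, where the form is a product of two linear forms.
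The expansion of Section~\ref{sec:main} has nonnegative terms for arbitrary quadratic forms.
The following simple observation, proved in Section~\ref{sec:hard}, shows that nonnegativity alone is not enough.

\begin{proposition}\label{prop:hard}
If the quadratic forms may be sums of two products of linear forms, then it is NP-hard to compute a $2^{n/2}$-approximation to $\tr\rme^{-\beta H}$.
This holds even when $\beta$ and all coefficients are bounded by a polynomial in $n$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We construct Pfaffian weights for which $\ZZ(1)$ is close to $\tr\rme^{-\beta H}$ and $R=m^2$ is valid.
Put $\Gamma=1+\beta s(H)$ and absorb $\beta$ into the coefficients of $H$.
Norms of operators are operator norms.

We first eliminate the terms $\rmi\xi(u)\eta(\bar u)$.
Add a mode with Majorana operators $\xi_0,\eta_0$, and replace each such term by
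\begin{align*}
\xi(u)\,\xi_0\,\eta(\bar u)\,\eta_0=\bigl(\rmi\xi(u)\eta(\bar u)\bigr)\bigl(\rmi\xi_0\eta_0\bigr).
\end{align*}
The involution $\rmi\xi_0\eta_0$ commutes with the original Majorana operators.
On its $+1$ eigenspace, the new Hamiltonian equals $H$.
On its $-1$ eigenspace, it equals $H$ with every $\eta_j$ replaced by $-\eta_j$, which is unitarily equivalent to $H$.
Hence the new Hamiltonian is Hermitian and its partition function is twice the original one.
Adding an unused mode also doubles the partition function.
We may therefore assume that $n$ is even and every $Q_a$ is quartic, say with vectors $u_a,v_a$.

Let $\gamma_1,\ldots,\gamma_n$ be Majorana operators on $\bbC^{2^{n/2}}$, and let $\Pi$ be the parity operator, a Hermitian involution that anticommutes with all of them.
We use the representation $\xi_j=\rmi\Pi\gamma_j\otimes I$ and $\eta_j=\Pi\otimes\bar\gamma_j$.
In it, $\xi_j\xi_k=\gamma_j\gamma_k\otimes I$ and $\eta_j\eta_k=I\otimes\bar\gamma_j\bar\gamma_k$.
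Put $h_{jk}=\rmi A_{jk}\gamma_j\gamma_k$ and $O_a=\gamma(u_a)\gamma(v_a)$.
Then $H=H_1$, where
\begin{align*}
H_z=\sum_{j<k}\bigl(h_{jk}\otimes I+I\otimes\bar h_{jk}\bigr)-z^2\sum_aJ_a\,O_a\otimes\bar O_a\qquad(0\le z\le1).
\end{align*}
Every $H_z$ is Hermitian, since $H_0$ and $H_1$ are.

Let $M=\lceil100\Gamma^2/\epsilon\rceil$ and $\delta=1/M$.
With the factors in any fixed order, define
\begin{align*}
U_z=\prod_{j<k}\bigl((I-\delta h_{jk})\otimes(I-\delta\bar h_{jk})\bigr)\;\prod_a\bigl(I+z^2\delta J_a\,O_a\otimes\bar O_a\bigr).
\end{align*}

\begin{claim}\label{claim:holder}
For every $z\in[0,1]$ and every operator $X$,
\begin{align}\label{eq:trotter}
\bigl|\tr(XU_z^M)-\tr(X\rme^{-H_z})\bigr|\le\frac{\epsilon}{20}\,\|X\|\tr\rme^{-H_z}.
\end{align}
If at most two of the $M$ copies of $U_z$ in $XU_z^M$ are replaced by operators of norm at most $\rme^{\delta\Gamma}$, then the resulting trace has modulus at most $2\|X\|\,|\tr U_z^M|$.
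\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:holder}]
H\"older's inequality for Schatten norms gives
\begin{align}\label{eq:holder}
\bigl|\tr\bigl(X\,\rme^{-\delta H_z}X_1\cdots\rme^{-\delta H_z}X_M\bigr)\bigr|\le\|X\|\,\|X_1\|\cdots\|X_M\|\,\tr\rme^{-H_z}
\end{align}
for all operators $X_1,\ldots,X_M$.
Note that $\delta\Gamma\le\frac1{100}$.
Both $U_z$ and $\rme^{-\delta H_z}$ are within $\rme^{\delta\Gamma}-1-\delta\Gamma\le(\delta\Gamma)^2$ of $I-\delta H_z$.
Thus $U_z=\rme^{-\delta H_z}(I+E)$ with $\|E\|\le3(\delta\Gamma)^2$, and
\begin{align*}
(1+\|E\|)^M\le\rme^{0.03\epsilon}\le1+\epsilon/20 .
\end{align*}
Expanding the $M$ factors $I+E$ and applying \eqref{eq:holder} to every term that contains $E$ proves \eqref{eq:trotter}.

A replaced copy can be written as $\rme^{-\delta H_z}X'$ with $\|X'\|\le\rme^{2\delta\Gamma}$.
By \eqref{eq:holder}, the modified trace has modulus at most $1.05\,\rme^{0.04}\|X\|\tr\rme^{-H_z}$.
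By \eqref{eq:trotter}, $|\tr U_z^M|\ge0.95\tr\rme^{-H_z}$, and the second assertion follows.
\end{proof}

We now express $\tr U_z^M$ as a normalizing constant.
Both $O_a$ and $I-\delta h_{jk}=\gamma_j(\gamma_j-\rmi\delta A_{jk}\gamma_k)$ are products of two linear forms in $\gamma$.
Read $U_z^M$ from left to right and write down these two forms for each factor.
This gives a sequence $\gamma(w_1),\gamma(w_2),\ldots$ with $w_p\in\bbQ[\rmi]^n$.
Let $F$ be the set of positions that come from the factors $I-\delta h_{jk}$.
Identify the remaining positions with $[m]$.
They are grouped into pairs, one for each occurrence of an operator $O_a$.

For $S\subseteq[m]$, let $W_S$ be the ordered product of $\gamma(w_p)$ over $p\in F\cup S$, and define
\begin{align*}
f(S)=|\tr W_S|^2 .
\end{align*}
If $T$ is a union of pairs, let $g(T)$ be the product of the numbers $\delta J_a$ over those pairs.
Otherwise let $g(T)=0$.
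Since $\tr(W\otimes\bar W)=|\tr W|^2$, expanding the interaction factors yields
\begin{align}\label{eq:expand}
\tr U_z^M=\sum_Sf(S)\,g(S)\,z^{|S|}=\ZZ(z).
\end{align}
In particular, \eqref{eq:trotter} with $z=0$ shows that $f(\emptyset)g(\emptyset)>0$.

By Wick's theorem, $\tr W_S=2^{n/2}\Pf(\mathbf{K}_{F\cup S})$, where $\mathbf{K}$ is skew-symmetric and $K_{pq}=w_p^\top w_q$ for $p<q$.
Reordering the indices so that $F$ comes first changes these Pfaffians only by signs.
After the reordering, \eqref{eq:wick} for the sets $F\cup X$ and $F\cup Y$ shows that $f$ is a Pfaffian weight.
So is $g$, by using a block-diagonal skew-symmetric matrix with entries $\pm\sqrt{\delta J_a}$.
Both functions take rational values of polynomial size and can be evaluated in polynomial time.

It remains to bound $\ZZ_2(z)$.
Fix a two-element set $B\subseteq[m]$ and consider
\begin{align}\label{eq:defect}
\sum_Tf(T\sd B)\,g(T)\,z^{|T|}.
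\end{align}
As in \eqref{eq:expand}, this sum is a trace.
The only change to $U_z^M$ is in the factors whose pairs meet $B$.
Suppose that such a pair has linear forms $\ell$ and $\ell'$.
If $B$ contains only the position of $\ell$, the factor becomes $\ell\otimes\bar\ell+z^2\delta J_a\,\ell'\otimes\bar\ell'$.
If $B$ contains both positions, it becomes $O_a\otimes\bar O_a+z^2\delta J_aI$.
In either case its norm is at most $1+\delta J_a$, because $\|\gamma(u)\|\le\|u\|_1$.
Hence at most two copies of $U_z$ are changed, and each still has norm at most $\rme^{\delta\Gamma}$.
By Claim~\ref{claim:holder}, the sum \eqref{eq:defect} is at most $2\ZZ(z)$.
Summing over $B$, we obtain
\begin{align*}
\ZZ_2(z)\le m^2\,\ZZ(z)\qquad\text{for all }z\in(0,1].
\end{align*}

Theorem~\ref{thm:pf} now gives an $\rme^{\epsilon/2}$-approximation to $\ZZ(1)$ in the required time.
(If $m=0$, we evaluate $\ZZ(1)$ directly.)
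By \eqref{eq:trotter} and \eqref{eq:expand}, this is an $\rme^{\epsilon}$-approximation to $\tr\rme^{-H}$.
\qed

\section{Proof of Corollary~\ref{cor:obs}}\label{sec:obs}

The smallest eigenvalue $\lambda$ satisfies $\rme^{-\beta\lambda}\le\tr\rme^{-\beta H}\le2^n\rme^{-\beta\lambda}$.
Take $\beta=\lceil(n+1)/\epsilon\rceil$ and compute an $\rme^{1/2}$-approximation $\hat\ZZ$ by Theorem~\ref{thm:main}.
Then $-\beta^{-1}\ln\hat\ZZ$ is within $\epsilon$ of $\lambda$.

For the second assertion, we may assume that $X=\xi_C\eta_D$, where $\xi_C$ and $\eta_D$ are ordered products over index sets $C$ and $D$.
If $|C|+|D|$ is odd, the expectation is zero, since negating all Majorana operators fixes $H$ and negates $X$.
Otherwise, add the extra modes as in Section~\ref{sec:main}.
If $|C|$ and $|D|$ are even, the expectation of $X$ is unchanged.
If both are odd, it equals the new expectation of $X\cdot\rmi\xi_0\eta_0$.
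Thus, up to a known phase, it suffices to treat $X=\gamma_C\otimes\bar\gamma_D$, where $|C|$ and $|D|$ are even and $r=(|C|+|D|)/2\le k/2+1$.

Split the product $\gamma_C\gamma_D$ into consecutive quadratic factors $O'_1,\ldots,O'_r$.
Apply the construction of Section~\ref{sec:main} to
\begin{align*}
\ZZ'(z)=\tr\Bigl(\prod_{b=1}^r\bigl(I+z^2O'_b\otimes\bar O'_b\bigr)\cdot U_z^M\Bigr),
\end{align*}
which has $r$ additional pairs.
All terms of its expansion are nonnegative, so $\ZZ'(z)\ge\ZZ(z)$.
Each new factor has norm at most $2$, also when it is modified as in \eqref{eq:defect}.
Claim~\ref{claim:holder} therefore shows that $\ZZ'(1)\le2^{r+1}\ZZ(1)$, and that Theorem~\ref{thm:pf} applies with $R=2^r(m+2r)^2$.

Draw a set from the resulting distribution and discard the new positions.
The remaining set $S$ has probability $g(S)N(S)/\ZZ'(1)$, where
\begin{align*}
N(S)=\sum_{B\subseteq[r]}\Bigl|\tr\Bigl(\prod_{b\in B}O'_b\cdot W_S\Bigr)\Bigr|^2 .
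\end{align*}
The products in this sum include $I$, $\gamma_C$, and $\gamma_D$.
Hence the random variables
\begin{align*}
\frac{\tr(\gamma_CW_S)\,\overline{\tr(\gamma_DW_S)}}{N(S)}\qquad\text{and}\qquad\frac{|\tr W_S|^2}{N(S)}
\end{align*}
have modulus at most $1$, and they can be computed by Wick's theorem.
Their means are $\tr(XU_1^M)/\ZZ'(1)$ and $\tr(U_1^M)/\ZZ'(1)$, and the latter is at least $2^{-r-1}$.
Using the approximate sampler of Theorem~\ref{thm:pf}, estimate both means within $2^{-r}\epsilon/100$.
By \eqref{eq:trotter}, the quotient of the two estimates is within $\epsilon$ of the expectation of $X$.
\qed

\section{Proof of Corollary~\ref{cor:tv}}\label{sec:tv}

We use the Majorana representation of~\cite{ljy15,wei}.
Write $c_j=(\xi_j+\rmi\eta_j)/2$ if $\pi_j=1$, and $c_j=(\eta_j+\rmi\xi_j)/2$ if $\pi_j=-1$.
The anticommutation relations give
\begin{align*}
\pi_j\bigl(n_j-\tfrac12\bigr)&=\tfrac12\,\rmi\xi_j\eta_j,\\
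\pi_j\pi_k\bigl(n_j-\tfrac12\bigr)\bigl(n_k-\tfrac12\bigr)&=\tfrac14\,\xi_j\xi_k\eta_j\eta_k&&(j\ne k),\\
c_j^\dagger c_k+c_k^\dagger c_j&=\tfrac12\,\rmi(\xi_j\xi_k-\eta_j\eta_k)&&(\pi_j=1,\ \pi_k=-1).
\end{align*}
Thus $H$ has the form in Definition~\ref{def:ham}, with $|A_{jk}|=|t_{jk}|/2$ and with couplings $J_a$ equal to $|V_{jk}|/4$ and $h_j/2$.
\qed

\section{Proof of Theorem~\ref{thm:pf}}\label{sec:pf}

We run a Gibbs sampler on pairs $(S,T)$ with $|S\sd T|\in\{0,2\}$ and observe it when $S=T$.
The analysis begins with an inequality for polynomials.
For a multi-affine polynomial $F$ with complex coefficients, let $\|F\|$ be the Euclidean norm of its coefficient vector.

\begin{claim}\label{claim:norm}
Let $F,F',G_i,G_i'$ be multi-affine polynomials in the same variables.
If $FF'=\sum_iG_iG_i'$, then
\begin{align*}
\|F\|\,\|F'\|\le\sum_i\|G_i\|\,\|G_i'\|.
\end{align*}
\end{claim}

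The proof rotates one variable at a time, in the spirit of the local measurements of Walgate et al.~\cite{walgate}.

\begin{proof}[Proof of Claim~\ref{claim:norm}]
We use induction on the number of variables.
With no variables, the claim is the triangle inequality.
We may assume that $F$ and $F'$ are nonzero.
Choose a variable $x$, and for a multi-affine polynomial $P=P_0+xP_1$, define $P^\theta=P_0\cos\theta+P_1\sin\theta$.
Then
\begin{align}\label{eq:rot}
\|P^\theta\|^2+\|P^{\theta+\pi/2}\|^2=\|P\|^2 .
\end{align}
Comparing the coefficients of $1,x,x^2$ in the hypothesis shows that $F^\theta F'^{\theta}=\sum_iG_i^\theta G_i'^{\theta}$ for every $\theta$.

By \eqref{eq:rot}, the continuous function $\|F^\theta\|^2/\|F\|^2-\|F'^{\theta}\|^2/\|F'\|^2$ is negated when $\pi/2$ is added to $\theta$.
It therefore vanishes at some $\theta_0$, and then also at $\theta_0+\pi/2$.
Summing over these two angles, we get
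\begin{align*}
\|F\|\,\|F'\|=\sum_{\theta}\|F^\theta\|\,\|F'^{\theta}\|\le\sum_i\sum_{\theta}\|G_i^\theta\|\,\|G_i'^{\theta}\|\le\sum_i\|G_i\|\,\|G_i'\|.
\end{align*}
The first inequality is the induction hypothesis, and the second follows from \eqref{eq:rot} and the Cauchy--Schwarz inequality.
\end{proof}

Fix $z\in(0,1]$.
Multiplying $\psi(S)$ by $z^{|S|/2}$ preserves \eqref{eq:wick}, so for the next two claims we absorb $z^{|T|}$ into $g(T)$ and write $\ZZ$, $\ZZ_2$, and $\mu$.
Let $\Omega$ be the set of pairs $(S,T)$ with $|S\sd T|\in\{0,2\}$ and $f(S)g(T)>0$.
Give it the measure $\omega(S,T)=f(S)g(T)/\ZZ$.
Then $\omega(\Omega)\le1+R$, and $\omega$ coincides with $\mu$ on the diagonal $D=\{(S,S)\in\Omega\}$.

\begin{claim}\label{claim:transport}
Let $a,b\colon2^{[m]}\to\mathbb{R}$, and let $\Delta=\bigl(\sum_{(S,T)\in\Omega}\omega(S,T)\,(a(S)-b(T))^2\bigr)^{1/2}$.
Then
\begin{align*}
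\bbE_\mu\bigl|a-\bbE_\mu a\bigr|\le\bigl(\sqrt R+2m\bigr)\Delta .
\end{align*}
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:transport}]
Write $f=|\psi|^2$ and $g=|\phi|^2$, where $\psi$ and $\phi$ satisfy \eqref{eq:wick}.
Fix $j\in[m]$ and $\sigma\subseteq[j-1]$.
Below, $X$ and $Y$ range over subsets of $\{j+1,\ldots,m\}$.
For any set function $\chi$, put
\begin{align*}
\chi_0(X)=\chi(\sigma\cup X)\qquad\text{and}\qquad\chi_1(X)=\chi(\sigma\cup\{j\}\cup X).
\end{align*}
Apply \eqref{eq:wick} to two sets that agree with $\sigma$ on $[j-1]$ and differ at $j$.
Isolating the term $t=j$ gives
\begin{align}
\psi_0(X)\,\psi_1(Y)&=\sum_{t\in X\sd Y}s_t(X)\,s_t(Y)\,\psi_1(X\sd t)\,\psi_0(Y\sd t),\label{eq:psi}\\
\phi_1(X)\,\phi_0(Y)&=\sum_{t\in X\sd Y}s_t(X)\,s_t(Y)\,\phi_0(X\sd t)\,\phi_1(Y\sd t).\label{eq:phi}
\end{align}
With $x^X=\prod_{t\in X}x_t$, define the multi-affine polynomials
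\begin{align*}
P_i[\chi]=\sum_X\chi_i(X)\,\psi_i(X)\,\phi_i(X)\,x^X\qquad\text{and}\qquad P_i=P_i[1]\qquad(i=0,1).
\end{align*}
Expand $P_0[b]\,P_1$ by \eqref{eq:psi}.
Expand $P_1[a]\,P_0$ by \eqref{eq:phi}, and in its terms with index $t$ substitute $(X\sd t,Y\sd t)$ for $(X,Y)$.
This substitution preserves $X\sd Y$, the signs $s_t$, and the monomial $x^Xx^Y$.
Subtracting the two expansions, we obtain
\begin{align}\label{eq:identity}
P_1[a]\,P_0-P_0[b]\,P_1=\sum_{t>j}\;\sum_{i\in\{0,1\}}G_{t,i}\,G'_{t,i},
\end{align}
where
\begin{align*}
G_{t,i}&=\sum_{X:\,|X\cap\{t\}|=i}s_t(X)\,\bigl(a_1(X\sd t)-b_0(X)\bigr)\,\psi_1(X\sd t)\,\phi_0(X)\,x^X,\\
G'_{t,i}&=\sum_{Y:\,|Y\cap\{t\}|=1-i}s_t(Y)\,\psi_0(Y\sd t)\,\phi_1(Y)\,x^Y .
\end{align*}
Put $\Theta_{j,\sigma}=\ZZ^{-1}\sum_{t,i}\|G_{t,i}\|\,\|G'_{t,i}\|$.
Applying Claim~\ref{claim:norm} to \eqref{eq:identity} in both directions gives
\begin{align}\label{eq:normdiff}
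\Bigl|\,\|P_1[a]\|\,\|P_0\|-\|P_0[b]\|\,\|P_1\|\,\Bigr|\le\ZZ\,\Theta_{j,\sigma}.
\end{align}

Let $p_0$ and $p_1$ be the probabilities under $\mu$ that $S\cap[j]$ equals $\sigma$ and $\sigma\cup\{j\}$, respectively.
Then $\|P_i\|^2=\ZZ p_i$.
Suppose that $p_0p_1>0$, and let $\hat a_i$ and $\hat b_i$ be the conditional means of $a$ and $b$ on these two events.
Adding a constant $c$ to both $a$ and $b$ leaves $\Theta_{j,\sigma}$ unchanged.
As $c\to+\infty$,
\begin{align*}
\|P_1[a+c]\|=\|P_1\|\,(c+\hat a_1+o(1))\qquad\text{and}\qquad\|P_0[b+c]\|=\|P_0\|\,(c+\hat b_0+o(1)).
\end{align*}
Thus \eqref{eq:normdiff} implies
\begin{align}\label{eq:means}
\sqrt{p_0p_1}\;|\hat a_1-\hat b_0|\le\Theta_{j,\sigma}.
\end{align}

Each coefficient of a polynomial $G_{t,i}$ corresponds to a pair $(S,T)$ with $S\sd T=\{j,t\}$, and its squared modulus is $f(S)g(T)(a(S)-b(T))^2$.
The pair determines $j$, $\sigma$, $t$, and $i$, so it is used at most once overall.
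The same holds for the polynomials $G'_{t,i}$, with squared modulus $f(S)g(T)$.
By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:theta}
\sum_{j,\sigma}\Theta_{j,\sigma}\le\ZZ^{-1}\sqrt{\ZZ\Delta^2}\,\sqrt{\ZZ_2}\le\sqrt R\,\Delta .
\end{align}

Finally, reveal the coordinates of $S\sim\mu$ in increasing order, and bound $|a-\bbE_\mu a|$ by the sum of the absolute changes of the conditional mean of $a$.
Only indices $(j,\sigma)$ with $p_0p_1>0$ contribute, and
\begin{align*}
\bbE_\mu|a-\bbE_\mu a|\le\sum_{j,\sigma}\frac{2p_0p_1}{p_0+p_1}\,|\hat a_1-\hat a_0|
\le\sum_{j,\sigma}\sqrt{p_0p_1}\,|\hat a_1-\hat b_0|+\sum_{j,\sigma}2p_0\,|\hat b_0-\hat a_0|.
\end{align*}
The first sum on the right is at most $\sqrt R\,\Delta$ by \eqref{eq:means} and \eqref{eq:theta}.
The second is at most $2m\,\bbE_\mu|a-b|\le2m\Delta$.
\end{proof}

We now define the Markov chain.
A \emph{Gibbs step} from $(S,T)\in\Omega$ picks one of the two sets uniformly at random and resamples it from $\omega$ conditioned on the other.
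This takes $O(m^2)$ oracle calls.
The transition operator $\mathcal{P}$ is the average of two orthogonal projections in $L^2(\omega)$, so $0\preceq\mathcal{P}\preceq I$.
A \emph{round} starts in $D$ and performs Gibbs steps until the next visit to $D$.
(Induced chains of this kind are also used in~\cite{cl}.)
Put $C=2\sqrt R+4m+2$.

\begin{claim}\label{claim:mix}
Start from a distribution on $D$ whose density with respect to $\mu$ is at most $2$.
After $r$ rounds, the distribution is within total variation distance $C/(2\sqrt r)$ of $\mu$.
The expected number of Gibbs steps in these rounds is at most $2(1+R)r$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:mix}]
Let $O$ be the set of states outside $D$ that communicate with a state in $D$.
The transition operator of a round is
\begin{align*}
\mathcal{K}=\mathcal{P}_{DD}+\mathcal{P}_{DO}(I-\mathcal{P}_{OO})^{-1}\mathcal{P}_{OD}.
\end{align*}
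It is a Markov operator, and it is self-adjoint and positive semi-definite in $L^2(\mu)$.

Let $h$ be a density on $D$ with $0\le h\le2$, and let $e=\langle h,(I-\mathcal{K})h\rangle_\mu^{1/2}$.
Extend $h$ to a function $\tilde h$ on $\Omega$ as follows.
On $O$, it is the expected value of $h$ at the first visit to $D$, and outside $D\cup O$ it is zero.
Then $(I-\mathcal{P})\tilde h$ vanishes outside $D$ and equals $(I-\mathcal{K})h$ on $D$.
Let $a(S)$ and $b(T)$ be the conditional means of $\tilde h$ under $\omega$ given $S$ and given $T$, set to zero where undefined.
Then
\begin{align*}
e^2=\langle\tilde h,(I-\mathcal{P})\tilde h\rangle_\omega=\tfrac12\|\tilde h-a\|_\omega^2+\tfrac12\|\tilde h-b\|_\omega^2 .
\end{align*}
Hence $\|a-b\|_\omega\le2e$ and $\bbE_\mu|h-a|\le2e$.
Since $\bbE_\mu h=1$ and $|h-1|\le1$, Claim~\ref{claim:transport} yields
\begin{align}\label{eq:weak}
\Var_\mu h=\bbE_\mu\bigl[(h-1)(h-\bbE_\mu a)\bigr]\le\bbE_\mu|h-a|+\bbE_\mu|a-\bbE_\mu a|\le Ce .
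\end{align}

Let $h_i=\mathcal{K}^ih_0$ be the density after $i$ rounds, and let $v_i=\Var_\mu h_i$.
We have $0\le h_i\le2$ for all $i$.
From $I-\mathcal{K}^2\succeq I-\mathcal{K}$ and \eqref{eq:weak}, we get $v_i-v_{i+1}\ge v_i^2/C^2$.
Thus $1/v_{i+1}\ge1/v_i+1/C^2$ whenever $v_{i+1}>0$, and so $v_r\le C^2/r$.
The total variation distance is at most $\sqrt{v_r}/2$, which proves the first assertion.

By Kac's formula, a round started from $\mu$ has expected length $\omega(D\cup O)\le1+R$.
The second assertion follows because $h_i\le2$.
\end{proof}

We can now describe the sampler.
Let $q=1+\frac1{2m}$, so that $q^m\le2$.
The bound on the values of $f$ and $g$ gives
\begin{align}\label{eq:start}
1\le\ZZ(z)/\ZZ(0)\le1+2^{m+4L}z\qquad(0\le z\le1).
\end{align}

\begin{oframed}
\begin{center}\textbf{Sampling from $\mu_z$ within total variation distance $\tau$.}\end{center}
\begin{itemize}
\item \textbf{Step 1.} Let $N$ be the least positive integer with $q^{-N}\le2^{-m-4L}\tau/4$.
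Put $z_k=zq^{k-N}$, $r=\lceil(2NC/\tau)^2\rceil$, and $B=\lceil8(1+R)rN/\tau\rceil$.
Set $S=\emptyset$.
\item \textbf{Step 2.} For $k=1,\ldots,N$, perform $r$ rounds with parameter $z_k$ starting from $(S,S)$, and let $S$ be the result.
If the rounds are not finished after $B$ Gibbs steps, stop them and set $S=\emptyset$.
\item \textbf{Step 3.} Output $S$.
\end{itemize}
\end{oframed}

By \eqref{eq:start}, the initial distribution is within $\tau/4$ of $\mu_{z_0}$.
The density of $\mu_{z_{k-1}}$ with respect to $\mu_{z_k}$ is at most $q^m\le2$.
By Claim~\ref{claim:mix} and Markov's inequality, iteration $k$ maps $\mu_{z_{k-1}}$ to a distribution whose distance from $\mu_{z_k}$ is at most
\begin{align*}
\frac{C}{2\sqrt r}+\frac{2(1+R)r}{B}\le\frac{\tau}{2N}.
\end{align*}
Markov kernels do not increase total variation distance, so the output is within $3\tau/4$ of $\mu_z$.
The remaining $\tau/4$ covers the simulation of rational transition probabilities by fair coins.
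The running time is polynomial in $m$, $L$, $R$, $\tau^{-1}$, and the size of $z$.

To estimate $\ZZ(1)$, let $N$ now be the least positive integer with $q^{-N}\le2^{-m-4L}\epsilon/4$, and put $y_k=q^{k-N}$.
We have
\begin{align*}
\ZZ(1)=\ZZ(y_0)\prod_{k=1}^N\bbE_{S\sim\mu_{y_{k-1}}}\bigl[q^{|S|}\bigr].
\end{align*}
By \eqref{eq:start}, $f(\emptyset)g(\emptyset)$ is an $\rme^{\epsilon/4}$-approximation to $\ZZ(y_0)$.
Estimate each expectation by averaging $O(N^2\epsilon^{-2}\log(8N))$ independent runs of the sampler with $\tau=\epsilon/(8N)$.
Since $q^{|S|}\in[1,2]$, Hoeffding's inequality shows that, with probability at least $\frac34$, all $N$ estimates have additive error at most $\epsilon/(4N)$.
In that case their product, multiplied by $f(\emptyset)g(\emptyset)$, is an $\rme^{\epsilon}$-approximation to $\ZZ(1)$.
\qed

\section{Proof of Proposition~\ref{prop:hard}}\label{sec:hard}

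We reduce from the maximum cut problem.
Let $G=([N],E)$ be a graph whose maximum cut has size $c$, and let $n=2N$.
For each vertex $v$, define $\sigma_v=\rmi\xi_{2v-1}\xi_{2v}$ and its conjugate form $\sigma'_v=-\rmi\eta_{2v-1}\eta_{2v}$.
These are $2N$ commuting involutions, and each of the $4^N$ sign patterns occurs once as a joint eigenvalue.
Consider
\begin{align*}
H=-\sum_{\{u,v\}\in E}(\sigma_u-\sigma_v)(\sigma'_u-\sigma'_v).
\end{align*}
By the Cauchy--Schwarz inequality, the smallest eigenvalue is attained at a pattern with $\sigma=\sigma'$, and so it equals $-4c$.
For $\beta=N$, it follows that
\begin{align*}
\rme^{4Nc}\le\tr\rme^{-\beta H}\le4^N\rme^{4Nc}.
\end{align*}
Since $16<\rme^4$, any $2^N$-approximation to this trace determines $c$.
\qed

\end{document}
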